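# Guaranteed Bounds for Posterior Inference in Subpolynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that guaranteed bounds on the posterior of a recursive probabilistic program can be asymptotically cheaper than a Monte Carlo estimate. We study programs with continuous samples, linear guards and smooth likelihoods. Our method runs the program on several coarse grids and combines the results with explicit signed weights. We prove an error bound for this combination that is uniform in the number of samples and holds for higher-order programs.

For first-order programs whose weighted running time has an exponential tail and whose coefficients grow polynomially, we obtain deterministic bounds of width $\epsilon$ in time
$$\exp O\Big(\sqrt{\log(1/\epsilon)\,\log\log(1/\epsilon)}\Big)=\epsilon^{-o(1)}.$$
The size of our grids is optimal up to the constant in the exponent. So is the running time, unless every unary language in nondeterministic linear time can be decided in time $2^{o(n)}$. If the guards have small determinants, as in the pedestrian benchmark, the running time is polynomial in $\log(1/\epsilon)$.

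## 1 Introduction

Stochastic inference for a probabilistic program can return a wrong answer without any sign of failure. Beutner, Ong and Zaiser [5] proposed to compute *guaranteed bounds* instead: intervals that provably contain the posterior probability of a query. Their method covers recursion, continuous samples and soft conditioning. The following model [5, 14] uses all three.

**Example 1.1 (Pedestrian).** A walker starts at an unknown point of $[0,3]$ and takes random strides until passing the origin. We infer the starting point from a noisy measurement of the distance walked.

```
walk(x) = if x ≤ 0 then 0 else
            let s = sample in s + walk((x + s) ⊕ (x − s))

let start = 3 · sample in
observe walk(start) from Normal(1.1, 0.1); start
```

Here `sample` is uniform on $[0,1]$ and ⊕ is a fair choice. The posterior is an infinite sum of integrals of unbounded dimension. The tool GuBPI needs 84 minutes to bound it well enough to refute a faulty sampler [5].

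### 1.1 The Cost of Guaranteed Bounds

The completeness theorem of [5] shows that arbitrarily tight bounds exist, but does not say what they cost. Its authors identify two obstacles: the number of paths is exponential in the unrolling depth, and the number of boxes is exponential in the number of samples. For a recursive program, both exponents grow with the required precision.

Merging program states on a grid removes these obstacles. However, guards are discontinuous, so a grid with $N$ points per sample generally has an error of order $1/N$. The cost is then still a power of $1/\epsilon$, like the $\epsilon^{-2}$ samples of Monte Carlo. We ask whether a power of $1/\epsilon$ is necessary.

### 1.2 Contributions

We show that it is not, and we determine the cost for a large class of programs.

Our central result is an *extrapolation theorem* (Theorem 4.1). Consider the runs of at most $T$ steps of a linear program, and suppose that the coefficients it computes have height at most $H$. Their total weight can be recovered to $T$ bits from discrete versions of the program that use only
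$$O\big(\sqrt{T\log H}+\log H\big)$$
bits per sample. The recovery is a linear combination whose weights depend only on these size parameters. It does not inspect the paths of the program.

For first-order programs, the discrete versions can be solved by dynamic programming. With an exponential tail bound, this gives posterior bounds of width $\epsilon=2^{-p}$ in the following deterministic times (Theorem 5.3).

| Further assumption | Time | In terms of $\epsilon$ |
|---|---|---|
| none | $2^{O(p)}$ | polynomial |
| polynomial height | $2^{O(\sqrt{p\log p})}$ | subpolynomial |
| polynomial height and determinants | $p^{O(1)}$ | polylogarithmic |

Polynomial height allows counters, accumulators, random walks and noisy linear updates on bounded domains. It excludes iterated noiseless scaling such as $x:=2x$. The pedestrian lies in the last row.

Finally, we prove matching lower bounds (Section 6). Unconditionally, the number of bits per sample cannot be reduced for programs of polynomial height. Under a hardness hypothesis for nondeterministic linear time, the first two running times are optimal.

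### 1.3 Scope and Limitations

Guards must be linear, as in the linear interval trace semantics of [5]. Likelihoods may be nonlinear and may exceed 1 inside a recursion. The extrapolation theorem holds at all orders, but the running times concern first-order programs.

An upper bound on the denotation needs a bound on the weight of long runs. We take this as an input, and Section 5.2 gives a case in which it is obtained automatically. A crude exponential bound suffices.

Our results are asymptotic. The constants in the exponents depend on the program and are not optimised, and we report no implementation.

## 2 Background

Logarithms are binary, and $[\varphi]$ is 1 if $\varphi$ holds and 0 otherwise. A *query* is an interval $I$ with rational or infinite endpoints. Running times count bit operations.

### 2.1 Linear SPCF

Statistical PCF (SPCF) [5, 14] is the call-by-value simply typed λ-calculus with reals, fixpoints, primitive operations, conditionals that test $r\le0$, and the constructs $\mathsf{sample}$ and $\mathsf{score}$. The weight of a run is the product of its scores. The denotation $\llbracket P\rrbracket(I)$ is the expectation of the weight over the runs that terminate with a result in $I$. If $Z_P:=\llbracket P\rrbracket(\mathbb R)$ is positive and finite, then $\mathsf{posterior}_P(I):=\llbracket P\rrbracket(I)/Z_P$.

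**Definition 2.1.** A program is *linear* if its constants are rational, its primitive operations are addition and multiplication by rational constants, and it scores only through a construct $\mathsf{factor}_g$. Applied to reals $r_1,\dots,r_a$, this construct multiplies the weight by $g(r_1,\dots,r_a)$ and returns 0 in one step.

Here $g$ belongs to a fixed finite set of *likelihoods*. These are smooth functions $g:\mathbb R^a\to\mathbb R$ that are nonnegative wherever the program evaluates them. We require a constant $L\ge1$ with
$$|\partial^\alpha g(z)|\le L\,(2+|\alpha|+\|z\|_\infty)^{L|\alpha|}\qquad\text{for all }\alpha,z.\tag{1}$$
We also require that $g(z)$ can be computed within $2^{-p}$ in time polynomial in $p$ and the bit size of the rational point $z$.

Rational constants are likelihoods, and the constant 0 expresses hard conditioning. Normal, Cauchy and logistic densities with rational parameters qualify, and so do their compositions with rational polynomials.

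We also allow mutually recursive top-level definitions, where a call unfolds in one step. A program is *first-order* if all parameters and results are reals and the only binder inside a definition or the main term is $\mathsf{let}$ on reals. Recursion need not be in tail position. The *width* of $P$ is the largest number of syntax nodes in one definition or in the main term, and $|P|$ is its bit size.

### 2.2 Symbolic Execution

Fix a horizon $T\ge2$. Let $\llbracket P\rrbracket_T(I)$ be the contribution to $\llbracket P\rrbracket(I)$ of the runs with at most $T$ steps.

Symbolic execution [5, §6.1] replaces samples by variables $u_1,u_2,\dots$ and follows both branches of each conditional. In a linear program, every real value becomes an affine form in these variables. At most $2^T$ paths terminate within $T$ steps.

A path $\Psi$ with $n$ samples determines a polytope $Q_\Psi\subseteq[0,1)^n$. It is cut out by the $2n$ inequalities of the cube, the guards, and the condition that the result lies in $I$. These are at most $2T+2$ inequalities, each strict or weak. The weight along $\Psi$ is a product $F_\Psi$ of at most $T$ likelihoods applied to affine forms. Every run follows exactly one path, so
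$$\llbracket P\rrbracket_T(I)=\sum_\Psi\int_{Q_\Psi}F_\Psi(u)\,du.\tag{2}$$
We use paths only in the analysis. The algorithm does not enumerate them.

### 2.3 Heights, Determinants and Tails

**Definition 2.2.** An integer $H\ge T$ is a *height bound* for $(P,I,T)$ if, for some positive integer $D\le H$, the set $D^{-1}\mathbb Z\cap[-H,H]$ contains

- the finite endpoints of $I$, and
- all coefficients, including constant terms, of the affine forms that are operands or results in the first $T$ steps of symbolic execution.

The program $P$ has *polynomial height* if $(P,\mathbb R,T)$ has a height bound $T^{O(1)}$.

Every fixed linear program has height $2^{O(T)}$, because an arithmetic step adds two values or multiplies one by a fixed constant.

**Definition 2.3.** Consider inequalities $a_i\cdot u\ge b_i$ or $a_i\cdot u>b_i$, with $a_i\in\mathbb Z^n$ and $b_i\in\mathbb Q$. An integer $\Delta$ is a *$k$-determinant bound* for them if there is a positive integer $d\le\Delta$ such that all $db_i$ are integers, and $d|\mu|\le\Delta$ for every minor $\mu$ of order at most $k$ of the matrix with rows $a_i$.

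It is a $k$-determinant bound for $(P,I,T)$ if it is one for the inequalities of every $Q_\Psi$, after each inequality has been suitably rescaled.

**Lemma 2.4.** *If $H$ is a height bound and $1\le k\le T$, then $H^{3k}$ is a $k$-determinant bound.*

*Proof.* Multiply every inequality by $D$. The $b_i$ become integers, so we can take $d=1$. The entries of the $a_i$ become integers of absolute value at most $H^2$. A minor of order $j\le k$ is therefore at most $j!\,H^{2j}\le H^{3k}$ in absolute value. ∎

**Definition 2.5.** The program $P$ has an *exponential tail* if $Z_P<\infty$ and there are positive rationals $C_0$ and $\rho<1$ with $Z_P-\llbracket P\rrbracket_T(\mathbb R)\le C_0\rho^T$ for all $T$.

This condition concerns *weighted* runs. The pedestrian satisfies it even though its expected running time is infinite (Example 5.4).

## 3 Grid Semantics and Extrapolation

### 3.1 Grid Semantics

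For $N\ge1$, let $\llbracket P\rrbracket^N_T(I)$ be defined like $\llbracket P\rrbracket_T(I)$, except that each sample is uniform on $\{0,1/N,\dots,(N-1)/N\}$. For a function $G$ on $\mathbb R^n$ with bounded support, put
$$S_N(G):=N^{-n}\sum_{u\in N^{-1}\mathbb Z^n}G(u).$$
The discrete counterpart of (2) is
$$\llbracket P\rrbracket_T^N(I)=\sum_\Psi S_N(F_\Psi\mathbf 1_{Q_\Psi}).\tag{3}$$

**Example 3.1.** The event $\mathsf{sample}<1/3$ has grid probability $\lceil N/3\rceil/N=1/3+c(N)/N$, where $c$ has period 3.

Richardson extrapolation [16] cancels error terms $c/N^s$ with constant $c$. We could make the coefficients constant by using only those $N$ that are divisible by all periods. But different paths have different periods, and the least common multiple of $1,\dots,\Delta$ is exponential in $\Delta$. We remove the oscillation by averaging over $N$ instead, at a cost polynomial in $\Delta$.

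### 3.2 The Extrapolation Operator

Fix positive integers $k,\Delta,M$ with $M\ge k\Delta^2$. Let $X$ be a sum of $k\Delta$ independent random variables: for each $q=1,\dots,\Delta$, exactly $k$ of them are uniform on $\{0,\dots,q-1\}$. Then $0\le X\le M$. For a sequence $S$, define
$$\mathsf{Ext}(S):=\sum_{i=1}^k\frac{(-1)^{k-i}}{(i-1)!\,(k-i)!}\;\mathbb E\Big[\Big(i+\frac XM\Big)^{k-1}S(iM+X)\Big].\tag{4}$$

The expectation is a finite sum, so no randomness is involved in evaluating it. We have $\mathsf{Ext}(S)=\sum_{N=M}^{(k+1)M}\omega_NS(N)$ for rational weights $\omega_N$. Repeated convolution computes them in time polynomial in $M$.

**Lemma 3.2.** *The operator has the following properties.*

1. *$\sum_N|\omega_N|\le8^k$.*
2. *If $S(N)=z+\sum_{s=1}^{k-1}c_s(N)N^{-s}$ and each $c_s$ is periodic with period at most $\Delta$, then $\mathsf{Ext}(S)=z$.*

*Proof.* Since $i+X/M\le k+1$,
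$$\sum_N|\omega_N|\le\frac{2^{k-1}(k+1)^{k-1}}{(k-1)!}\le2^{k-1}e^{k+1}\le8^k.$$

For the second claim, linearity reduces us to $S(N)=\zeta^NN^{-s}$, where $0\le s<k$ and $\zeta$ is a root of unity of order $q\le\Delta$. The expectation in (4) then equals
$$M^{1-k}\zeta^{iM}\,\mathbb E\big[(iM+X)^{k-1-s}\zeta^X\big].$$

Suppose that $\zeta\ne1$. The polynomial $\mathbb E[y^X]$ is divisible by $(1+y+\dots+y^{q-1})^k$, so it vanishes to order at least $k$ at $y=\zeta$. Hence $\mathbb E[X^j\zeta^X]=0$ for all $j<k$, and $\mathsf{Ext}(S)=0$.

Suppose that $\zeta=1$. The function $y\mapsto\mathbb E[(y+X)^{k-1-s}]$ is a monic polynomial of degree $k-1-s$. The value $\mathsf{Ext}(S)$ is its $(k-1)$-th difference with step $M$, divided by $(k-1)!\,M^{k-1}$. This is 1 if $s=0$ and 0 otherwise. ∎

## 4 Soundness and Rate of Convergence

**Theorem 4.1 (Extrapolation).** *There is a constant $c$, depending only on the likelihoods, with the following property. Let $P$ be a linear program of any order and let $1\le k\le T$. Let $H$ be a height bound and $\Delta$ a $k$-determinant bound for $(P,I,T)$. If $M\ge(H\Delta)^c\,2^{cT/k}$, then*
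$$\Big|\,\llbracket P\rrbracket_T(I)-\sum_{N=M}^{(k+1)M}\omega_N\,\llbracket P\rrbracket^N_T(I)\Big|\le2^{-T}.$$

By Lemma 2.4, we may always choose
$$k=\big\lceil\sqrt{T/\log H}\,\big\rceil,\qquad\Delta=H^{3k},\qquad\log M=O\big(\sqrt{T\log H}+\log H\big).\tag{5}$$

With this choice, $k$ can be far smaller than the dimension of $Q_\Psi$. The proof separates two kinds of points. Those that are close to $k$ independent guard hyperplanes have negligible volume. Near any other point, fewer than $k$ discontinuities interact, and the grid error has an expansion whose periods come from small minors. Lemma 3.2 cancels that expansion.

Until Section 4.4, fix $n\ge1$ and a polytope $Q\subseteq[0,1)^n$. It is given by $m$ inequalities, including those of the cube, with $k$-determinant bound $\Delta$. Write $\ell_i(u)=a_i\cdot u-b_i$, and let $\theta_i$ be the indicator function of the $i$-th inequality.

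For a set $C$ of indices, put $\theta_C=\prod_{i\in C}\theta_i$, and use the same notation for other families of functions. Call $C$ *independent* if the vectors $a_i$ with $i\in C$ are linearly independent.

Let $K=[-1,2]^n$. A function $G\in C^k(\mathbb R^n)$ is *$(A,\Lambda)$-smooth* if $|\partial^\alpha G|\le A\Lambda^{|\alpha|}$ on $K$ for all $|\alpha|\le k$. By the Leibniz rule, the product of an $(A,\Lambda)$-smooth and an $(A',\Lambda')$-smooth function is $(AA',\Lambda+\Lambda')$-smooth.

### 4.1 Independent Guards

We use the Brianchon–Gram identity [3]. Let $Q'=\{u:\ell_i'(u)\ge0\text{ for all }i\}$ be a nonempty bounded polyhedron. Then, at every point of $\mathbb R^n$,
$$\mathbf 1_{Q'}=\sum_\Phi(-1)^{\dim\Phi}\prod_{i\,:\,\ell'_i=0\text{ on }\Phi}[\ell'_i\ge0],$$
where $\Phi$ ranges over the nonempty faces, including $Q'$ itself.

**Lemma 4.2.** *The function $\mathbf 1_Q$ is, at every point, a sum of at most $2^m$ functions $\pm\theta_C$ with $C$ independent.*

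*Proof.* We may assume $Q\ne\emptyset$. Choose a finite set $Y\subseteq\mathbb R^n$ on which $(\theta_1,\dots,\theta_m)$ takes all its values. Put $\ell_i'=\ell_i+\delta_i$ if the $i$-th inequality is weak and $\ell'_i=\ell_i-\delta_i$ if it is strict. For all sufficiently small $\delta_i>0$, we have $[\ell_i'\ge0]=\theta_i$ on $Y$.

If $C$ is dependent, the equations $\ell'_i=0$ for $i\in C$ have a common solution only when $\delta$ lies in a certain affine hyperplane. Choose $\delta$ outside these finitely many hyperplanes.

The resulting $Q'$ is nonempty and bounded. The forms that vanish on a face have an independent index set, and this set determines the face. The Brianchon–Gram identity therefore gives the claimed formula on $Y$. Both sides of the formula depend only on $(\theta_1,\dots,\theta_m)$, so it holds everywhere. ∎

The lemma holds on the boundary of $Q$ as well. This matters because the boundary may contain grid points.

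### 4.2 Fewer than $k$ Guards

We need the Euler–Maclaurin formula in the following form. Let $U$ be $\mathbb R$, $[0,\infty)$ or $(0,\infty)$. Let $h>0$, $\gamma\in\mathbb R$ and $\nu\ge1$. Every compactly supported $f\in C^\nu(\mathbb R)$ satisfies
$$h\sum_{t\in U\cap h(\gamma+\mathbb Z)}f(t)=\sum_{s=0}^{\nu-1}\beta_sh^s\int_Uf^{(s)}+h^\nu\int_U\kappa f^{(\nu)}.\tag{6}$$
Here $\beta_0=1$, $|\beta_s|\le1$, and $\beta_s$ depends only on $s$, $U$ and $\gamma\bmod1$. The function $\kappa$ does not depend on $f$ and satisfies $|\kappa|\le1$.

Explicitly, for a half-line normalise $\gamma\in[0,1]$ so that $h\gamma$ is the first grid point in $U$. Integration by parts gives (6) with $\beta_s=\mathrm B_s(\gamma)/s!$ and $\kappa(t)=\beta_\nu-\mathrm B_\nu(\{\gamma-t/h\})/\nu!$, where $\mathrm B_s$ is the Bernoulli polynomial. For $U=\mathbb R$, take $\beta_s=0$ for $s\ge1$. The bounds hold because $|\mathrm B_s|/s!\le1/2$ on $[0,1]$ for $s\ge1$.

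**Lemma 4.3.** *Let $E$ be independent with $|E|<k$. Let $G$ be $(A,\Lambda)$-smooth and vanish outside $K$. There are periodic functions $c_s$, with period at most $\Delta$, such that for all $N\ge\Delta$,*
$$\Big|S_N(G\theta_E)-\int G\theta_E-\sum_{s=1}^{k-1}\frac{c_s(N)}{N^s}\Big|\le4^nA\Big(\frac{n^3\Delta^3\Lambda}N\Big)^k.$$

*Proof.* **Step 1: changing coordinates.** Choose $|E|$ columns on which the rows $a_i$, $i\in E$, have a nonzero minor. Let $q$ be its absolute value, with $q=1$ if $E$ is empty. With $d$ as in Definition 2.3, we have $qd\le\Delta$.

Replace the chosen coordinates by the $\ell_i(u)$, $i\in E$, and keep the others. This gives coordinates $v=\mathbf Wu-b$, where $\mathbf W$ is an integer matrix, $|\det\mathbf W|=q$ and $db\in\mathbb Z^n$. The region $\theta_E=1$ becomes a product $U_1\times\dots\times U_n$ of lines and half-lines.

Expanding along the unit rows shows that every cofactor of $\mathbf W$ is, up to sign, 0, 1 or a minor of order less than $k$ of the rows $a_i$. So the entries of $\mathbf W^{-1}$ are at most $\Delta$ in absolute value. Writing $\tilde G(v)=G(u)$, we obtain
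$$|\partial^\alpha\tilde G|\le A(n\Delta\Lambda)^{|\alpha|}\qquad(|\alpha|\le k).$$
The entries of the $a_i$ are also at most $\Delta$ in absolute value. Hence $\tilde G$ is supported in a box with $|E|$ sides of length at most $3n\Delta$ and all other sides of length 3.

**Step 2: splitting the grid.** The lattice $\mathbf W\mathbb Z^n$ has index $q$ in $\mathbb Z^n$ and contains $q\mathbb Z^n$. It is therefore a disjoint union of $q^{n-1}$ cosets $y+q\mathbb Z^n$. Put $h=q/N\le1$. In the new coordinates, the grid $N^{-1}\mathbb Z^n$ is the disjoint union of the product grids
$$h(\gamma_y+\mathbb Z^n),\qquad\gamma_y=(y-Nb)/q.$$
Modulo $\mathbb Z^n$, each $\gamma_y$ depends only on $N\bmod qd$. We have
$$S_N(G\theta_E)=q^{-n}\sum_y\;h^n\sum_{v\in\prod U_j\,\cap\,h(\gamma_y+\mathbb Z^n)}\tilde G(v).\tag{7}$$

**Step 3: expanding each product grid.** Apply (6) to the first coordinate with $\nu=k$, and set the remainder aside. In the term with $s_1$ derivatives, apply (6) to the second coordinate with $\nu=k-s_1$, and again set the remainder aside. Continue through all coordinates.

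This produces a main term for every multi-index $\alpha$ with $|\alpha|<k$, namely
$$h^{|\alpha|}\Big(\prod_j\beta^{(j)}_{\alpha_j}\Big)\int_{\prod U_j}\partial^\alpha\tilde G,$$
where $\beta^{(j)}$ denotes the coefficients of (6) for coordinate $j$. In (7), the terms with $\alpha=0$ add up to $q^{-1}\int_{\prod U_j}\tilde G=\int G\theta_E$. The terms with $|\alpha|=s$ add up to $c_s(N)N^{-s}$, where $c_s$ has period $qd$.

There is one remainder for every $\alpha$ with $|\alpha|=k$, so there are at most $n^k$ remainders. Each is $h^k$ times an iterated sum and integral of $\partial^\alpha\tilde G$, with factors of absolute value at most 1. An integral or a sum $h\sum$ gives an interval of length $l$ a mass of at most $l+1$. So the supporting box has mass at most $4^n(n\Delta)^k$, and the remainders for one $y$ total at most
$$n^k\cdot(\Delta/N)^k\cdot A(n\Delta\Lambda)^k\cdot4^n(n\Delta)^k.$$
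The operation $q^{-n}\sum_y$ in (7) does not increase this bound. ∎

### 4.3 Arbitrary Polytopes

**Proposition 4.4.** *Let $F$ be $(A,\Lambda)$-smooth with $\Lambda\ge1$, and let $M\ge k\Delta^2$. Then*
$$\Big|\int_QF-\sum_N\omega_NS_N(F\mathbf 1_Q)\Big|\le12^mA\Big(\frac{72\,km^4\Delta^4\Lambda}{\sqrt M}\Big)^k.$$

*Proof.* Write $\mathrm{err}(G)=|\int G-\sum_N\omega_NS_N(G)|$. This quantity is subadditive in $G$.

**Step 1: smoothing the guards.** Let $\sigma$ be the distribution function of a sum of $k+1$ independent variables, each uniform on $[-1/(k+1),0]$. It is $C^k$, equals 0 on $(-\infty,-1]$ and equals 1 on $[0,\infty)$. Each differentiation replaces one uniform density by a signed measure of total variation $2(k+1)$. Thus $|\sigma^{(j)}|\le(4k)^j$ for $j\le k$.

Put $\eta=M^{-1/2}$ and define
$$\chi(u)=\prod_{j=1}^n\sigma(u_j)\sigma(1-u_j),\qquad\sigma_i=\sigma(\ell_i/\eta),\qquad r_i=\theta_i-\sigma_i.$$
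The cutoff $\chi$ equals 1 on $[0,1]^n$ and vanishes outside $K$. It is $(1,4km)$-smooth because $2n\le m$. Each $\sigma_i$ is $(1,4k\Delta\sqrt M)$-smooth. Finally, $|r_i|\le1$, and $r_i$ vanishes unless $-\eta\le\ell_i\le0$.

**Step 2: decomposing the integrand.** By Lemma 4.2, $F\mathbf 1_Q$ is a signed sum of at most $2^m$ functions $F\chi\theta_C$ with $C$ independent. Expand
$$\theta_C=\sum_{J\subseteq C}r_J\,\sigma_{C\setminus J}.$$
In the terms with $|J|<k$, substitute $r_i=\theta_i-\sigma_i$ and expand again. This expresses $F\mathbf 1_Q$ as a signed sum of at most $6^m$ functions of two kinds:

- *thin* terms $F\chi\,r_J\,\sigma_{C\setminus J}$, with $J$ independent and $|J|\ge k$;
- *regular* terms $(F\chi\,\sigma_{C\setminus E})\,\theta_E$, with $E$ independent and $|E|<k$.

**Step 3: thin terms.** A thin term is bounded by $A$. It is supported in the part of $K$ where $k$ independent forms $\ell_i$ lie in $[-\eta,0]$. Choose $k$ columns on which their normals have a nonzero minor, and fix the other $n-k$ coordinates.

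The map from the chosen coordinates to the $k$ values $a_i\cdot u$ is injective. Its Jacobian determinant is a nonzero integer, and it sends grid points into $N^{-1}\mathbb Z^k$. So the integral of the term is at most $3^nA\eta^k$ in absolute value. For $N\ge M$, its grid sum is at most
$$A\,N^{-n}(3N+1)^{n-k}(\eta N+1)^k\le4^nA(2\eta)^k.$$
By Lemma 3.2(1), its error is at most $4^nA(32\eta)^k$.

**Step 4: regular terms.** The function $G=F\chi\sigma_{C\setminus E}$ vanishes outside $K$ and is $(A,\,9km\Delta\Lambda\sqrt M)$-smooth. Apply Lemma 4.3. By Lemma 3.2(2), extrapolation maps the main part of the expansion to $\int G\theta_E$. By Lemma 3.2(1), it multiplies the bound on the remainder by at most $8^k$. Since $N\ge M$ and $n\le m$,
$$\mathrm{err}(G\theta_E)\le8^k\,4^nA\big(9km^4\Delta^4\Lambda/\sqrt M\big)^k.$$

Summing over the at most $6^m$ terms and using $4^n\le2^m$ gives the result. ∎

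### 4.4 Programs

*Proof of Theorem 4.1.* Fix a path $\Psi$. If it draws no samples, its grid sums do not depend on $N$, and extrapolation is exact.

Otherwise, every affine argument of a likelihood is bounded on $K$ by $(2T+1)H\le3H^2$. By (1) and the chain rule, a likelihood factor of arity $a$ is $\big(L,\;aH(2+k+3H^2)^L\big)$-smooth. There are at most $T$ factors, and $k\le T\le H$. So $F_\Psi$ is $(L^T,H^{O(1)})$-smooth.

Apply Proposition 4.4 with $m\le3T$, and sum over the at most $2^T$ paths using (2) and (3). The total error is at most
$$(2\cdot12^3L)^T\big(H^{O(1)}\Delta^4/\sqrt M\big)^k.$$
For a sufficiently large $c$, the hypothesis on $M$ makes this at most $2^{-T}$. It also ensures that $M\ge k\Delta^2$. ∎

## 5 Computing Guaranteed Bounds

In this section, programs are first-order and linear. The exponents of polynomials and the constants in $O(\cdot)$ may depend on the width and on the likelihoods.

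### 5.1 Evaluating the Grid Semantics

**Lemma 5.1.** *Let $H$ be the least height bound for $(P,I,T)$.*

1. *The value $\llbracket P\rrbracket^N_T(I)$ can be computed within $2^{-p}$ in time polynomial in $|P|$, $H$, $N$ and $p$.*
2. *A height bound of size $O(TH)$ can be computed in time polynomial in $|P|$ and $H$.*

*Proof.* Let $w$ be the width. During the first $T$ steps of a grid run, every real operand or result lies in
$$V=(DN)^{-1}\mathbb Z\cap[-(T+1)H,(T+1)H],\qquad|V|=O(NH^3).$$

Consider a call $f(\bar r)$ that is reached with $t$ of the $T$ steps left. Its *table* lists each pair $(r',t')$ such that the call can return $r'$ with $t'$ steps left. The entry for this pair is the sum of probability times weight over the corresponding executions.

To fill the table, enumerate the executions of the body of $f$, abandoning those that run out of steps. Treat a sample as an $N$-way choice, and an inner call as the choice of an entry in its table. Inner calls have strictly fewer steps left, so their tables can be computed recursively and memoised.

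A body evaluates each of its nodes at most once. One table therefore needs at most $(N+(T+1)|V|)^w$ executions. Only calls that occur in a grid run are visited, so there are at most $|P|\,|V|^w(T+1)$ tables. The answer is read off the table of the main term.

We approximate each likelihood value within $2^{-p'}$ by a multiple of $2^{-p'}$ and compute exactly otherwise. All entries are then multiples of $(N2^{p'})^{-T}$ bounded by $(L+1)^T$, so they have polynomial bit size. The probabilities of the runs sum to at most 1, so the total error is at most $T(L+1)^T2^{-p'}$. Taking $p'=p+O(T)$ proves the first claim.

For the second claim, run the same tabulation without weights, with samples in $\{0,1\}$, and following both branches of every conditional. The values encountered are the values of the affine forms of Definition 2.2 at the vertices of the unit cube. There are $O(H^3)$ of them. Every coefficient is such a value or the difference of two. Hence we may take the largest of $T$, the least common denominator of these values and the finite endpoints of $I$, and twice their largest absolute value, rounded up. ∎

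### 5.2 Bounds on the Posterior

> **Algorithm 1.** *Input:* $P$, $I$ and $T$.
>
> 1. Compute a height bound $H$.
> 2. Choose $k$ and $\Delta$ as in (5), and $M$ as in Theorem 4.1.
> 3. For $M\le N\le(k+1)M$, compute $z_N$ within $2^{-T}8^{-k}$ of $\llbracket P\rrbracket_T^N(I)$.
> 4. Return $\sum_N\omega_Nz_N$.

**Theorem 5.2 (Bounded horizon).** *Algorithm 1 computes $\llbracket P\rrbracket_T(I)$ within $2^{1-T}$ in time*
$$|P|^{O(1)}\,2^{O(\sqrt{T\log H}+\log H)},$$
*where $H$ is the least height bound. Given a $T$-determinant bound $\Delta$, the same accuracy is achieved in time polynomial in $|P|$, $H$ and $\Delta$.*

*Proof.* Extrapolation contributes an error of at most $2^{-T}$ by Theorem 4.1. Rounding contributes at most $2^{-T}$ by Lemma 3.2(1). By Lemma 5.1, the running time is polynomial in $|P|$, $H$ and $M$, so (5) gives the first bound. For the second, use the given $\Delta$ with $k=T$. Then $M=(H\Delta)^{O(1)}$ suffices. ∎

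For a program of polynomial height, we thus sum up to $2^T$ integrals of dimension up to $T$, to $T-1$ bits, in time $2^{O(\sqrt{T\log T})}$.

**Theorem 5.3 (Guaranteed posterior bounds).** *Fix a first-order linear program $P$ with $Z_P>0$ and an exponential tail. Let $p\ge2$, and let $I$ be a query whose finite endpoints have numerators and denominators bounded by $p^{O(1)}$. A deterministic algorithm computes an interval of width at most $2^{-p}$ that contains $\mathsf{posterior}_P(I)$, in time*

1. *$2^{O(p)}$ in general;*
2. *$2^{O(\sqrt{p\log p})}$ if $P$ has polynomial height;*
3. *$p^{O(1)}$ if $P$ has polynomial height and $(P,I,T)$ has a $T$-determinant bound $(Tp)^{O(1)}$.*

*The algorithm uses the constants $C_0,\rho$ of the tail bound and, in the third case, the determinant bound.*

*Proof.* Use Theorem 5.2 to compute approximations $z_I$ and $z_{\mathbb R}$ of $\llbracket P\rrbracket_T(I)$ and $\llbracket P\rrbracket_T(\mathbb R)$. They lie within $\xi=2^{1-T}+C_0\rho^T$ of $\llbracket P\rrbracket(I)$ and $Z_P$, respectively. If $z_{\mathbb R}>\xi$, then
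$$\frac{\max(z_I-\xi,0)}{z_{\mathbb R}+\xi}\le\mathsf{posterior}_P(I)\le\frac{z_I+\xi}{z_{\mathbb R}-\xi}.$$
Once $\xi\le Z_P/4$, this interval has width $O(\xi/Z_P)$.

Double $T$ until the width is at most $2^{-p}$. This happens for some $T=O(p)$. The height is then $2^{O(p)}$ in the first case and $p^{O(1)}$ in the other two. Theorem 5.2 gives the stated times. ∎

The tail constants need not always be supplied. Suppose that all weights are at most $w_{\max}$, a fact that the weight-aware type system of [5] is designed to certify. Let $P^\circ$ be $P$ with every likelihood replaced by 1. Then
$$Z_P-\llbracket P\rrbracket_T(\mathbb R)\le w_{\max}\big(1-\llbracket P^\circ\rrbracket_T(\mathbb R)\big).$$
Algorithm 1 bounds the right-hand side, and we can use that bound in place of $C_0\rho^T$. The resulting intervals are always sound. The running times above apply whenever $P^\circ$ terminates almost surely and has an exponential tail.

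### 5.3 Examples

**Example 5.4 (Pedestrian).** We check that Example 1.1 falls under Theorem 5.3(3). Its coefficients lie in a fixed finite set, so it has polynomial height.

Let $u_0$ be the sample for the start and $u_1,u_2,\dots$ the strides. After rescaling, the inequalities for the cube, the fair choices and the query have unit vectors as normals, up to sign. The other normals are, up to sign, those of
$$3u_0+\varepsilon_1u_1+\dots+\varepsilon_ju_j\qquad(j=0,1,\dots),$$
where the signs $\varepsilon_i$ are fixed by the path. Dividing the first column by 3 and changing the signs of columns turns these rows into a lower triangular matrix of ones, which is totally unimodular. Expanding along the unit rows shows that every minor is at most 3 in absolute value. So $\Delta=3d$ is a determinant bound of every order, where $d$ is 6 times the product of the denominators in $I$.

The likelihood at distance $y$ is at most $13e^{-y}$. The runs with at least $j$ strides therefore contribute at most
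$$13\,\mathbb E\big[e^{-(u_1+\dots+u_j)}\big]=13(1-1/e)^j.$$
A stride takes $O(1)$ steps, so the tail is exponential. Hence *the posterior of the pedestrian can be bounded to $p$ bits in time polynomial in $p$*.

**Example 5.5 (Unbounded weights).** The phylogenetic birth model of [21] draws a rate $2u_0$ and loops until its waiting times, each uniform on $[0,1/2]$, sum to more than 10. Each iteration scores $1.1$ with probability $u_0$, so the weight is unbounded.

The guards are prefix sums of the waiting times and, on separate variables, differences $u_i-u_0$. Their matrix is totally unimodular, and the height is polynomial. The runs with exactly $j+1$ iterations contribute at most $1.1^{j+1}\,20^j/j!$. So Theorem 5.3(3) applies again.

**Example 5.6 (Noisy linear dynamics).** Iterating $x:=x/2+\mathsf{sample}$ produces coefficients of exponential height. A change of variables removes them.

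Suppose that an update $x':=\ell+\tau\cdot\mathsf{sample}$, with $\ell$ affine in the state and $\tau>0$, always yields a value in $[-R,R]$. Replace it by $x':=2R\cdot\mathsf{sample}-R$, followed by the test $\ell\le x'\le\ell+\tau$. Score $2R/\tau$ if the test succeeds, and otherwise score 0 and stop. This preserves the denotation. It lengthens the runs of positive weight by a constant factor, so it also preserves exponential tails.

Every state variable now depends on a single sample. Theorem 5.3(2) therefore covers all loops with an exponential tail that operate on a bounded box, branch on linear guards and update their variables in this way. Static parameters, counters and running sums of state variables can be added without losing polynomial height.

## 6 Optimality

### 6.1 Grid Size

For polynomial height, (5) uses grids with $N\le2^{O(\sqrt{T\log T})}$. No linear combination of substantially coarser grids achieves the same accuracy.

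**Theorem 6.1.** *There are a first-order linear program $P$ of polynomial height and a constant $\gamma>0$ with the following property. For every large $T$, some integer $j\le T$ satisfies*
$$\llbracket P\rrbracket_T([j,j])>2^{-T}\qquad\text{and}\qquad\llbracket P\rrbracket_T^N([j,j])=0\quad\text{for all }N\le2^{\gamma\sqrt{T\log T}}.$$

*Proof.* The program chooses $j\ge1$ with probability $2^{-j}$ and sets $u_0=1$. For $i=1,\dots,j$, it samples $u_i$ and tests $0<ju_i<u_{i-1}$, computing the product by repeated addition. It returns $j$ if all tests succeed and 0 otherwise. Its height is $O(T)$, and a run that returns $j$ has $O(j^2)$ steps.

The substitution $y_i=j^iu_i$ turns the tests into $1>y_1>\dots>y_j>0$. So the program returns $j$ with probability
$$2^{-j}j^{-j(j+1)/2}/j!=2^{-O(j^2\log j)}.$$
On the grid, a successful run needs $1/N\le u_j<j^{-j}$, which is impossible for $N\le j^j$. Take $j=\lfloor\gamma'\sqrt{T/\log T}\rfloor$ with a small constant $\gamma'>0$. ∎

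### 6.2 Running Time

Let $\mathsf{NTIME}(n)$ be the class of languages accepted in linear time by nondeterministic multitape Turing machines. Exhaustive search decides them in time $2^{O(n)}$. A faster method for guaranteed bounds, of whatever kind, would improve on this.

**Theorem 6.2.**

1. *Suppose that, for every fixed width, the task of Theorem 5.2 can be solved in time $|P|^{O(1)}2^{o(\sqrt{T\log T})}$ on score-free instances with $H=T$. Then every language in $\mathsf{NTIME}(n)$ is decidable in time $2^{o(n)}$.*
2. *Suppose that, for every program as in Theorem 5.3(2), the time can be improved to $2^{o(\sqrt{p\log p})}$. Then every unary language in $\mathsf{NTIME}(n)$ is decidable in time $2^{o(n)}$.*

*Proof.* Fix a nondeterministic machine that halts within $O(n)$ steps on every branch, and an input of length $n$. We store its tapes in real registers. Exact shifts would have exponential height, so the program guesses the result of each shift and tests the guess.

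**Step 1: few stack operations.** Group the tape cells into blocks of length $\lceil\gamma\log n\rceil$, for a small constant $\gamma>0$. Number the possible blocks $1,\dots,\beta$. For each tape, keep the block under the head and its two neighbours in the control, and keep the other blocks on two stacks. An empty stack yields blank blocks.

The control can simulate a block length of steps on its own. It then recentres each tape with at most one push and one pop. Including the pushes that load the input, there are at most $s=O(n/\log n)$ stack operations. For small $\gamma$, both $\beta$ and the number of contents of the control are $O(\sqrt n)$.

Put $R=4\beta+1$. Encode the stack $a_1a_2\cdots$, top first, by $y=\sum_ia_iR^{-i}\in[0,1/4]$. Pushing $a$ gives $(a+y)/R$. Popping gives $Ry-a_1$, where $a_1=0$ for the empty stack.

**Step 2: a small tolerance.** Set $\delta_0=1$. For $i=1,\dots,s+2$, sample $\delta_i$ and test $\delta_{i-1}\le2R\delta_i\le2\delta_{i-1}$. Here and below, the program returns 0 if a test fails. The final value $\delta$ lies between $(2R)^{-s-2}$ and $R^{-s-2}$.

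**Step 3: approximate stacks.** Each stack is held in a register $x$, initially 0. An operation draws $x'=2\cdot\mathsf{sample}-1$, performs a test, and replaces $x$ by $x'$.

- To push $a$, test $|Rx'-a-x|\le\delta$.
- To pop, find by successive comparisons the integer $a\in\{0,\dots,\beta\}$ with $Rx-a\in[-3/8,5/8)$. Then test $|x'-Rx+a|\le\delta$.

We claim that $|x-y|\le\delta(R^i-1)/(R-1)$ after $i\le s$ successful operations. This bound is at most $R^{-2}\le1/(4R)$. It gives $Rx-a_1\in[-1/4,1/2]$, so the next pop reads the correct symbol. The next operation then at most multiplies the error by $R$ and adds $\delta$. The claim follows by induction.

The values of $x'$ that pass a test form an interval inside $[-1,1]$ of length at least $2\delta/R$. So every test in Steps 2 and 3 succeeds with conditional probability at least $(2R)^{-s-3}$.

**Step 4: the gap.** Resolve nondeterminism by fair choices, and return 1 on acceptance and 0 otherwise. If the input is rejected, the program never returns 1. If it is accepted, the program returns 1 with probability at least
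$$2^{-O(n)}(2R)^{-(s+3)(2s+2)}=2^{-O(n^2/\log n)}.\tag{8}$$

For the first claim, compile the input, the control and the chains of comparisons into polynomially many definitions of constant width. Registers hold only 0, 1, a sample, or twice a sample minus 1. So all coefficients lie in $\frac18\mathbb Z$ and are $O(R)$. Every run has $O(n+sR)=O(n^{3/2})$ steps.

Take $T=\Theta(n^2/\log n)$ with a sufficiently large constant. Then $T$ is a height bound, and by (8) an approximation within $2^{1-T}$ decides the input. Since $\sqrt{T\log T}=\Theta(n)$, the first claim follows.

**Step 5: a single program.** For a unary language, let the program choose $n\ge1$ with probability $2^{-n}$ and return $n$ on acceptance. It keeps $n$, the block length, $R$, $s$ and the control in integer counters. The parameters can be computed with $O(n)$ counter operations, and multiplication by $R$ is done by repeated addition.

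One step of the control is computable in space $O(\gamma\log n)$. A counter machine simulates it in time $n^{O(\gamma)}$ [6], which is $O(\sqrt n)$ for small $\gamma$. Runs therefore still have $O(n^{3/2})$ steps. Counters and accumulators change by a constant or a register at a time, so the height is $O(T)$.

Begin every definition with a score of $1/2$. This gives an exponential tail and $0<Z_P\le1$. It reduces (8) by a factor of only $2^{O(n^{3/2})}$. Thus $\mathsf{posterior}_P([n,n])$ is 0 if the input of length $n$ is rejected, and at least $2^{-O(n^2/\log n)}$ if it is accepted. Taking $p=\Theta(n^2/\log n)$ proves the second claim. ∎

The height assumption is also necessary. With blocks of length 1 and the exact updates $x:=(a+x)/R$ and $x:=Rx-a$, the simulation needs no tolerance and takes $O(n)$ steps. So a bound of $2^{o(p)}$ in Theorem 5.3(1) would have the same consequence as in Theorem 6.2(2).

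Satisfiability lies in nondeterministic quasilinear time [17]. By padding and sparsification, the Exponential Time Hypothesis [10] therefore excludes time $|P|^{O(1)}2^{O(T^{1/2-\gamma})}$ in Theorem 6.2(1), for every $\gamma>0$.

## 7 Related Work

**Guaranteed bounds.** The problem, the language and the decomposition into polytopes come from Beutner, Ong and Zaiser [5]. They prove soundness and completeness, without a rate. Wang et al. [21] avoid path explosion with polynomial templates and handle scores above 1 inside loops. Zaiser, Murawski and Ong [23] obtain convergent bounds for discrete programs. Batz et al. [2] verify continuous programs through lower and upper Riemann sums. We know of no earlier subpolynomial running time for a general class of recursive programs with continuous samples and discontinuous guards, and of no earlier matching lower bound.

**Discretisation.** AQUA [9] and bit blasting [7] approximate continuous programs by discrete ones. Bit blasting represents a fine grid succinctly, but inference on it can be exponential in the number of bits. Theorem 4.1 is complementary, since it reduces that number and works with any exact discrete solver. Wu et al. [22] discretise suitable higher-order recursive programs exactly, guided by types. The tabulation in Lemma 5.1 is the standard memoisation of recursive stochastic programs [12, 19].

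**Euler–Maclaurin formulas.** Expansions of Riemann sums over polytopes are classical. Karshon, Sternberg and Weitsman [11] give a remainder for simple integral polytopes, Tate [20] treats lattice polytopes, and Berline and Vergne [4] treat semi-rational polyhedra. Closest to our operator is the extrapolation rule of Brandolini et al. [13, Theorem 11], which requires integer vertices. The principle that faces of low codimension govern the leading Ehrhart coefficients and their periods goes back to McMullen [15], and Barvinok [1] used it algorithmically. Lemma 4.2 is a form of the reduced inclusion–exclusion of Naiman and Wynn [8].

Proposition 4.4 adds a bound that is uniform over rational polytopes. It is singly exponential in the number of inequalities, involves only minors of order at most $k$, and uses one set of weights for all these polytopes. This uniformity lets us extrapolate a sum over exponentially many paths without visiting them.

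**Real registers.** Encoding stacks by gapped digit expansions is due to Siegelmann and Sontag [18], among others. Theorem 6.2 combines this encoding with the block simulation behind linear speed-up, and replaces exact scaling by sampling and testing.

## 8 Conclusion

For first-order linear programs with polynomial height and an exponential tail, guaranteed posterior bounds of width $2^{-p}$ can be computed in time $2^{O(\sqrt{p\log p})}$. This is less than every power of $1/\epsilon$, and it is optimal under a hardness hypothesis for nondeterministic linear time. The algorithm needs only discrete inference on coarse grids and one explicit linear combination. It remains open whether comparable rates hold for curved guards, where our argument for periodic error terms does not apply.
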